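# The Power and Limits of Tasks as Regularizers in Multi-Task Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

In multi-task learning (MTL), the tasks that accompany one particular task act on it as a regularizer. This paper determines which prior knowledge such a regularizer can supply. The prior is a norm bound on the common parameter. The other tasks may be designed in the most favorable way, with any convex losses and any convex penalties on their own parameters. For every norm that is learnable at a polynomial rate, we prove that quasi-polynomially many small tasks match explicit regularization, up to polylogarithmic factors, exactly when the norm is, up to such factors, a permutation-invariant norm of a linear image of quasi-polynomial dimension. For logistic tasks, the condition becomes embeddability into $\ell_1$, and it also decides whether tasks can provide uniform stability with small bias. For the trace norm on $k\times k$ matrices, we find the optimal rate up to logarithms. With $n$ examples in the particular task and $m$ in each other task, the best excess risk is of order $\sqrt{k/(n\sqrt m)}$, even with $e^k$ tasks, whereas explicit regularization attains $\sqrt{\log k/n}$. Thus small tasks can supply sparsity, but they cannot supply low rank.

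## 1 Introduction

A standard explanation for the success of MTL is that the additional tasks provide an inductive bias (Caruana, 1997). Liu, Tao, Song and Maybank (2017) made this precise for linear predictors with a common parameter. They fixed one task and treated the losses of the others as a regularizer. If the observations of the other tasks reconstruct every feature vector with coefficients of bounded Euclidean norm, then the algorithm has uniform stability $\mathcal O(1/n)$. Their argument does not use the labels of the other tasks. They offered it as an answer to the question of Elisseeff and Pontil (2003) on bringing prior knowledge into learning through stability.

This leaves open how much prior knowledge tasks can carry. Stability alone does not tell us, because a very heavy regularizer is stable and learns nothing. Moreover, the regularizer in that analysis is quadratic. Other losses produce other regularizers, and minimizing over task-specific parameters produces still more. One might hope that enough well-chosen tasks can replace any convex regularizer.

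We settle this question for norm priors. We allow the best possible choice of the other tasks and measure the excess risk on the particular task. A generalized reconstruction condition turns out to be necessary as well as sufficient. For the trace norm, the usual convex surrogate for rank, we also determine how the achievable risk depends on the size of the tasks. Each task must have nearly as many examples as the parameter has entries before MTL catches up with explicit regularization.

### 1.1 Related Work

Supplying prior knowledge through artificial examples is an old idea (Abu-Mostafa, 1990; Niyogi et al., 1998). Weston et al. (2006) observed that such examples can reproduce $\ell_2$ and $\ell_1$ penalties. Alrashdi et al. (2026) studied the implicit regularization of MTL in an asymptotic model. These works identify the regularizers created by particular data, whereas our lower bounds cover every choice of data.

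Liu, Lugosi, Neu and Tao (2017) and Vary et al. (2024) obtained non-Euclidean uniform stability from explicit regularizers. Hanneke and Kpotufe (2022), Hanneke and Xu (2026) and Kim (2026) studied a different benefit of MTL, which arises when the labels of other tasks reveal the target itself.

The closest technical results concern embeddings of norms. Pisier (1978) showed that the trace norm needs distortion $\Omega(\sqrt k)$ in $L_1$, and Andoni et al. (2018) derived sketching lower bounds from this. Combined with John's theorem, it gives distortion $\Omega(\sqrt{k/m})$ for sums of $m$-dimensional seminorms, which says nothing once $m\ge k$. Li and Woodruff (2017) obtained nearly tight bounds for sketches of the special form $U^\top\theta V$, and our upper bound for the trace norm uses this form. Our lower bound treats arbitrary linear measurements and arbitrary convex functions of them, and is informative until $m$ is nearly $k^2$. A related square-root phenomenon for two-sided matrix queries appears in Amsel et al. (2025).

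Representing Orlicz norms by random sums and maxima is classical (Bretagnolle & Dacunha-Castelle, 1969; Kwapień & Schütt, 1985). We use this idea, together with the standard maximal-volume argument, in Section 4.4.

### 1.2 Main Contributions

1. We characterize the norm priors that small tasks can supply. For logistic and similar tasks, learnability, uniform stability with small bias, and embeddability into $\ell_1$ are equivalent.
2. We determine, up to logarithms, the optimal excess risk that tasks of size $m$ can achieve for the trace norm.
3. We prove that, in every $m$-dimensional projection, a random matrix of rank about $\sqrt m$ is at least as spread out as a full Gaussian matrix of comparable variance.

Section 2 sets up the problem and states the comparison of random matrices. Section 3 gives the learning results, Section 4 proves them, and Section 5 concludes.

## 2 Preliminaries

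Let $\|\cdot\|$ be a norm on $\mathbb R^d$, with unit ball $K$ and dual norm $\|\cdot\|_*$. The prior knowledge is that $K$ contains a good predictor. The letters $c,C$ denote positive universal constants.

The *focused task* is a distribution $\mu$ of pairs $(x,y)$ with $\|x\|_*\le1$ and $y\in\{-1,1\}$. Its loss is the logistic loss
$$\phi(u)=\log(1+e^{-u})=\log2-u/2+h(u),\qquad h(u)=\log\cosh(u/2).$$
We write $L_\mu(\theta)=E\phi(y\langle\theta,x\rangle)$, and $L_S$ for the average loss on an i.i.d. sample $S$ of size $n$.

An *auxiliary task of size $m$* contributes
$$R_t(\theta)=\inf_{w\in\mathbb R^d}\Big\{\sum_{j=1}^m\ell_{t,j}(\langle w+\theta,b_{t,j}\rangle)+\Omega_t(w)\Big\}.$$
The observations $b_{t,j}\in\mathbb R^d$ are arbitrary. The convex functions $\ell_{t,j}:\mathbb R\to[0,\infty)$ absorb labels and weights. The proper convex function $\Omega_t:\mathbb R^d\to[0,\infty]$ penalizes, constrains or fixes the task-specific parameter. Thus $R_t$ is finite and convex, and it depends on $\theta$ only through $m$ linear forms.

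With $T\ge1$ auxiliary tasks, the MTL algorithm returns
$$\theta_S\in\arg\min_{\theta\in\mathbb R^d}\{L_S(\theta)+R(\theta)\},\qquad R=\sum_{t=1}^TR_t.\tag{1}$$
We assume that minimizers exist and fix any measurable selection. They exist in all our constructions.

**Definition 1 (Worst-case excess risk)** *For a fixed collection of auxiliary tasks,*
$$\mathcal E_n=\sup_\mu\Big\{E_SL_\mu(\theta_S)-\min_{\theta\in K}L_\mu(\theta)\Big\}.$$

**Remark 1** *As in Theorem 2 of Liu, Tao, Song and Maybank (2017), the auxiliary samples are fixed, the focused task predicts with $\theta$, and no explicit constraint is imposed on $\theta$. The tasks may depend on $K$ and $n$, but not on $\mu$. This isolates their effect as regularizers. Weight decay and the $\ell_1$ penalty are included, since each amounts to $d$ tasks of size one.*

**Definition 2 (Uniform stability and bias)** *Algorithm (1) is $\beta$ uniformly stable if replacing one example of any sample changes its loss at any point by at most $\beta$. It has bias $\alpha$ if $L_S(\theta_S)\le\min_KL_S+\alpha$ for every $S$.*

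These properties imply $\mathcal E_n\le\alpha+\beta$ (Bousquet & Elisseeff, 2002). Lower bounds on $\mathcal E_n$ therefore limit every stability analysis of (1).

Our benchmark is the minimization of $L_S$ under the explicit constraint $\theta\in K$. Its expected excess risk is at most $2\mathfrak R_n$, where
$$\mathfrak R_n=\sup_{\|x_i\|_*\le1}E\Big\|\frac1n\sum_{i=1}^n\sigma_ix_i\Big\|_*$$
and the $\sigma_i$ are independent uniform signs. We also put $\eta_n=\mathfrak R_n+\sqrt{2\log(2n)/n}$.

The following comparison drives our lower bound for matrices. A random matrix is called *standard Gaussian* if its entries are independent $N(0,1)$ variables.

**Theorem 1** *Let $\mathcal C\subset\mathbb R^{k\times k}$ be a closed convex set, symmetric about the origin, whose membership depends on at most $m$ linear forms. Let $q\ge C\sqrt{m\log(2m)}$ be an integer. If $G,H\in\mathbb R^{k\times q}$ and $\Gamma\in\mathbb R^{k\times k}$ are independent standard Gaussian matrices, then*
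$$\Pr\{\sqrt q\,\Gamma/6\notin\mathcal C\}\le8\Pr\{GH^\top\notin\mathcal C\}.$$

The proof is in Section 4.2. The bound has no additive error, which will allow us to sum it over exponentially many tasks.

## 3 Main Results

A norm $|\cdot|$ on $\mathbb R^N$ is *symmetric* if it is invariant under permutations and sign changes of the coordinates.

**Definition 3 (Reconstruction)** *Vectors $b_1,\dots,b_N$ and a symmetric norm $|\cdot|$ form a reconstruction with distortion $r$ if the map $B\theta=(\langle\theta,b_j\rangle)_{j\le N}$ satisfies*
$$\|\theta\|\le|B\theta|\le r\|\theta\|\quad\text{for all }\theta.$$
*It is an $\ell_1$ reconstruction if $|\cdot|$ is the $\ell_1$ norm.*

**Remark 2** *By duality, the first inequality says that every feature vector equals $\sum_ja_jb_j$ for some $a$ with $|a|_*\le1$. For the Euclidean norm, this is Assumption 1 of Liu, Tao, Song and Maybank (2017), rescaled and with zero error. The second inequality controls the bias.*

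The even part of a task is
$$\Phi_t(\theta)=\tfrac12\big(R_t(\theta)+R_t(-\theta)\big)-R_t(0).$$
It is even, convex and nonnegative, and it vanishes at zero. Put $\Phi=\sum_{t=1}^T\Phi_t$.

**Definition 4 (Tame task)** *For $\kappa\ge1$, a task is $\kappa$-tame if $\Phi_t(s\theta)\le\kappa s^2\Phi_t(\theta)$ for all $\theta$ and $s\ge1$.*

Logistic tasks with $w=0$ are $1$-tame, because $h(u)/u^2$ decreases in $|u|$. Tasks with a fixed $w$ are $\kappa$-tame if the second derivative of each loss is positive and varies by a factor of at most $\kappa$.

### 3.1 The Priors That Tasks Can Supply

We begin with sufficiency. Both constructions use $w=0$.

**Proposition 1** *Given a reconstruction with distortion $r$ and any $n$, there are $\mathcal O(N\log 2N)$ hinge-loss tasks of size two for which*
$$\mathcal E_n\le Cr\log(2N)\,\eta_n.$$

**Proposition 2** *Given an $\ell_1$ reconstruction with distortion $r$ and any $\alpha>0$, there are $\mathcal O(N\log 2N)$ logistic tasks of size two for which, for every $n$, algorithm (1) has bias $\alpha$ and uniform stability*
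$$\beta\le\frac{Cr^2\log^2(2N)}{\alpha^2n}.$$

Both proofs are in Section 4.3. The converse holds for arbitrary convex tasks and requires only constant accuracy at one sample size.

**Theorem 2 (Main result one)** *Suppose that $T$ auxiliary tasks of size $m$ achieve $\mathcal E_n\le10^{-4}$. Then the norm has a reconstruction with*
$$N\le(m+n)(T+1)^2,\qquad r\le C(m+n)^4\log(2T).$$
*If the tasks are $\kappa$-tame, then it has an $\ell_1$ reconstruction with*
$$N\le Cd\log(2d),\qquad r\le C\kappa(m+n)^4\log(2T).$$

Consider now a family of norms with $d\to\infty$. Call a quantity *small* if it is bounded by a fixed power of $\log d$. Say that tasks *supply the prior* if they achieve $\mathcal E_n\le10^{-4}$ with $n$, $m$ and $\log T$ all small.

**Corollary 1**

*(a) Suppose that $\sup_nn^a\mathfrak R_n$ is small for some fixed $a>0$. Tasks can supply the prior if and only if there is a reconstruction with $r$ and $\log N$ small. In that case, for every $n$, tasks of size two attain excess risk $\eta_n$ up to a small factor.*

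*(b) The following are equivalent:*

- *$\kappa$-tame tasks with small $\kappa$ can supply the prior;*
- *there is an $\ell_1$ reconstruction with $r$ small;*
- *logistic tasks of size two with $w=0$ can achieve $\alpha+\beta\le10^{-4}$ with $n$ and $\log T$ small.*

Theorem 2 and Corollary 1 are proved in Section 4.4.

**Remark 3** *The lasso, fused lasso and group lasso norms embed into $L_1$, so logistic tasks supply them. The exclusive lasso norm, which is the $\ell_2$ norm of the $\ell_1$ norms of the rows of a $k\times k$ matrix, needs distortion $\Omega(\sqrt k)$ in $L_1$ (see Naor & Schechtman, 2016). Tame tasks therefore cannot supply it. Some restriction on $T$ is needed in part (a), because every norm has an $\ell_\infty$ reconstruction with $r=2$ and $N=e^{\mathcal O(d)}$.*

### 3.2 Optimal Rates for the Trace Norm

Let $\|\cdot\|$ be the trace norm on $\mathbb R^{k\times k}$, so that the features have operator norm at most one. Here $\mathfrak R_n\le\sqrt{2\log(2k)/n}$ (Tropp, 2012).

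**Theorem 3 (Main result two)**

*(a) Let $\rho=\sqrt{m\log(2m)}+(\log T)/k$, and suppose that $\rho\le k$. Every collection of $T$ auxiliary tasks of size $m$ satisfies, for every $n$,*
$$\mathcal E_n\ge c\min\Big\{1,\ \sqrt{\frac{k}{\rho n}},\ \frac{k^2}{n}\Big\}.$$

*(b) For every $n$ and $1\le m\le k^2$, there are $\mathcal O(k^5\log 2k)$ tasks of size $m$ for which*
$$\mathcal E_n\le C\sqrt{\frac{k\log(2kn)}{n\sqrt m}}.$$

The proof is in Section 4.5. Tameness is not assumed.

**Remark 4** *When up to $e^k$ tasks are allowed and $k/\sqrt m\le n\le k^3$, the two bounds agree up to logarithms. Small constant excess risk thus requires about $k/\sqrt m$ examples of the focused task, compared with $\mathcal O(\log k)$ under the explicit constraint. The gap becomes polylogarithmic only when $m$ is within a polylogarithmic factor of $k^2$.*

**Remark 5** *For constant $m$, the rate $\sqrt{k/n}$ is the one already given by weight decay. In this range, no choice of convex losses, labels, weights or task-specific penalties improves on weight decay by more than a constant factor.*

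## 4 Proof

### 4.1 Used Tools

We use the following known results.

**Anderson's inequality** (Anderson, 1955). If $X,Y$ are centered Gaussian vectors with $\operatorname{Cov}X\preceq\operatorname{Cov}Y$, and $\mathcal C$ is convex and symmetric about the origin, then $\Pr\{X\notin\mathcal C\}\le\Pr\{Y\notin\mathcal C\}$.

**Matrix Bernstein inequality** (Tropp, 2012). Let $X_l$ be independent, centered, symmetric $m\times m$ matrices with $X_l\preceq I$ and $\sum_lEX_l^2\preceq vI$. Then
$$\Pr\Big\{\lambda_{\max}\Big(\sum_lX_l\Big)\ge u\Big\}\le m\exp\Big(-\frac{u^2}{2v+2u/3}\Big).$$

**Gaussian singular values** (Davidson & Szarek, 2001). For a standard Gaussian $p\times q$ matrix with $p\le q$, each of the events $s_{\min}<\sqrt q-\sqrt p-u$ and $s_{\max}>\sqrt q+\sqrt p+u$ has probability at most $e^{-u^2/2}$.

**Chi-square tails.** The quantity $(ae^{1-a})^{D/2}$ bounds $\Pr\{\chi_D^2\ge aD\}$ for $a>1$ and $\Pr\{\chi_D^2\le aD\}$ for $a<1$.

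**Auerbach's lemma.** If the kernel of a seminorm $\nu$ has codimension at most $p$, there are linear forms $f_1,\dots,f_p$ with $\max_j|f_j|\le\nu\le p\max_j|f_j|$.

**Dimension reduction** (Talagrand, 1990). A $d$-dimensional subspace of $L_1$ embeds into $\ell_1^N$ with distortion $2$ and $N\le Cd\log(2d)$.

The next three lemmas relate the excess risk to the geometry of $R$. The first says that the prior must be cheap.

**Lemma 1** *If $\mathcal E_n\le\epsilon$ with $0<\epsilon\le1/8$, then $R-R(0)\le\epsilon$ on $K/4$. In particular, $\Phi\le\epsilon$ on $K/4$.*

*Proof.* Fix $u$ with $\|u\|_*=1$, and let $\mu$ be the point mass at $(8\epsilon u,1)$. The sample is deterministic. Let $\theta$ be the output of (1) and $s=\langle\theta,u\rangle$.

Since $\phi'\le-1/4$ on $[0,1]$, we have $\min_KL_\mu=\phi(8\epsilon)\le\phi(0)-2\epsilon$. Therefore
$$\epsilon\le\phi(0)-\phi(8\epsilon s)\le4\epsilon s,$$
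so $s\ge1/4$. Comparing $\theta$ with $0$ in (1) gives $R(\theta)-R(0)\le4\epsilon s$. By convexity, $\theta/(4s)$ belongs to the closed convex set $\{R\le R(0)+\epsilon\}$. The support function of this set is thus at least $1/4$ at every such $u$, so the set contains $K/4$. □

Under the hypothesis of Lemma 1, fix a subgradient $g\in\partial R(0)$ and put $x_0=g/(4\epsilon)$. The lemma gives $\|x_0\|_*\le1$.

Given $x_1,\dots,x_F$ in the dual unit ball, define the *noise task* as follows. Draw an index $j$ with probabilities $p_0=1/2$ and $p_1=\dots=p_F=1/(2F)$, and return $x_j$ with an independent uniform label. In a sample $S$ of size $n$, let $n_j$ count the occurrences of index $j$, and let $s_j$ be the sum of their labels. Define
$$W(S)=\sup_v\Big\{\frac1n\sum_{j=0}^F\Big(\frac{s_j\langle v,x_j\rangle}2-\frac{n_j\langle v,x_j\rangle^2}8\Big)-\Phi(v)\Big\}\ge0.$$
The second lemma says that fitting noise must be expensive.

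**Lemma 2** *Under the hypothesis of Lemma 1, $EW(S)\le3\sqrt{2F\epsilon/n}+8\epsilon$.*

*Proof.* Put $u_j=\langle\theta_S,x_j\rangle$. For the noise task, $\min_KL_\mu=\log2$, so
$$\sum_jp_jEh(u_j)\le\epsilon.\tag{2}$$
The inequalities $h(u)\ge|u|/2-\log2$ and $h(u)\ge\min\{u^2,1\}/9$ imply $|u|/2-h(u)\le3\sqrt{h(u)}$. Using $n_j\ge|s_j|$, $Es_j^2=np_j$ and the Cauchy–Schwarz inequality, we obtain
$$E[\log2-L_S(\theta_S)]\le\frac3nE\sum_j|s_j|\sqrt{h(u_j)}\le3\sqrt{(F+1)\epsilon/n}.$$
Also $R(0)-R(\theta_S)\le4\epsilon|u_0|$, and (2) gives $E|u_0|\le4\epsilon+2\log2\le2$. Hence
$$D(S)=\log2+R(0)-\min(L_S+R)$$
has expectation at most $3\sqrt{2F\epsilon/n}+8\epsilon$.

Let $\bar S$ be $S$ with all labels reversed. It has the same law as $S$, and $L_{\bar S}(-v)=L_S(v)$. For every $v$,
$$\tfrac12\big(D(S)+D(\bar S)\big)\ge\log2-L_S(v)-\Phi(v).$$
Now use $h(u)\le u^2/8$, take the supremum over $v$, and take expectations. □

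**Lemma 3** *Let $r\ge1$, and let $Q$ be convex with $Q(0)=0$, $Q\le r$ on $K$, and $Q(\theta)\ge\|\theta\|-r$ everywhere. If $R$ equals $2\eta_nQ$ plus a constant, then $\mathcal E_n\le8r\eta_n$.*

*Proof.* Put $\lambda=2\eta_n\ge n^{-1/2}$. Comparison with $0$ gives $\|\theta_S\|\le A:=r+1/\lambda$. Comparison with any $\theta^*\in K$ gives
$$L_\mu(\theta_S)\le L_S(\theta^*)+2\lambda r+\sup_{\|\theta\|\le A}\{L_\mu(\theta)-L_S(\theta)-\lambda\|\theta\|\}.$$
Apply symmetrization and the contraction inequality with an offset (Meir & Zhang, 2003), which replaces each $1$-Lipschitz loss in a Rademacher supremum by its argument. The expected supremum is at most $2A\,E(\xi-\eta_n)_+$, where $\xi=\|n^{-1}\sum_i\sigma_ix_i\|_*\le1$.

McDiarmid's inequality, conditionally on the features, gives $\Pr\{\xi>\eta_n\}\le1/(2n)$. Thus $\mathcal E_n\le2\lambda r+A/n\le4\lambda r$. □

### 4.2 Proof of Theorem 1

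We may assume that membership in $\mathcal C$ depends only on the orthogonal projection onto a space $\mathcal V$ of matrices with Frobenius-orthonormal basis $V_1,\dots,V_m$. We split $\mathbb R^k$ into directions that $\mathcal V$ uses heavily and lightly. The factor $G$ will provide the Gaussian randomness on the first part, and $H$ on the second.

Put $\lambda=16m/q$. Let $\Pi$ project onto the eigenspaces of $\sum_iV_i^\top V_i$ with eigenvalues above $\lambda$, and let $\Pi'=I-\Pi$. That matrix has trace $m$. Hence, with $A_i=V_i\Pi'$,
$$\operatorname{rank}\Pi\le q/16,\qquad\sum_iA_i^\top A_i\preceq\lambda I.\tag{3}$$

Let $p=\Pr\{GH^\top\notin\mathcal C\}$. The matrix $GH^\top\Pi$ is the midpoint of $GH^\top$ and $GH^\top(2\Pi-I)$, which have the same law. By convexity, it lies outside $\mathcal C$ with probability at most $2p$. The same holds for $\Pi'$. If $(G',H')$ is an independent copy of $(G,H)$, then
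$$Y=\tfrac12\big(GH^\top\Pi+G'H'^\top\Pi'\big)\quad\text{satisfies}\quad\Pr\{Y\notin\mathcal C\}\le4p.\tag{4}$$
Conditionally on $(H,G')$, the matrix $Y$ is centered Gaussian, and
$$4\operatorname{Var}\big(\langle V,Y\rangle\mid H,G'\big)=\|V\Pi H\|_F^2+\|G'^\top V\Pi'\|_F^2.\tag{5}$$

*The first term.* By (3) and the singular value bound, with probability at least $1-e^{-q/32}$,
$$\|V\Pi H\|_F^2\ge\frac q4\|V\Pi\|_F^2\quad\text{for all }V.\tag{6}$$

*The second term.* For a standard Gaussian vector $g\in\mathbb R^k$, define the positive semidefinite $m\times m$ matrix $M(g)$ by $M(g)_{ij}=g^\top A_iA_j^\top g$. Its mean is the Gram matrix of the $A_i$, so $EM\preceq I$.

For a unit vector $a\in\mathbb R^m$, put $A=\sum_ia_iA_i$, so that $\|A\|_F\le1$. The Gaussian fourth-moment formula gives $E(g^\top Xg)^2\le(\operatorname{tr}X)^2+2\|X\|_F^2$ for every square matrix $X$. By (3),
$$a^\top E[M^2]a=\sum_jE(g^\top AA_j^\top g)^2\le\sum_j\langle A,V_j\rangle^2+2\sum_j\|AA_j^\top\|_F^2\le1+2\lambda.$$
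Apply the matrix Bernstein inequality to $EM-M(g_l)$, where $g_1,\dots,g_q$ are the columns of $G'$, with $u=q/8$. With probability at least $1-m\exp(-q/(256(1+\lambda)))$,
$$\|G'^\top V\Pi'\|_F^2\ge q\|V\Pi'\|_F^2-\frac q8\|V\|_F^2\quad\text{for all }V\in\mathcal V.\tag{7}$$

Since $q/(1+\lambda)\ge\min\{q/2,q^2/(32m)\}$, the hypothesis on $q$ ensures that (6) and (7) hold together with probability at least $1/2$. On this event, the conditional variance in (5) is at least $q\|V\|_F^2/32$ for every $V\in\mathcal V$. Anderson's inequality in $\mathcal V$ now gives
$$\Pr\{Y\notin\mathcal C\}\ge\tfrac12\Pr\{\sqrt q\,\Gamma/6\notin\mathcal C\}.$$
Combining this with (4) proves the theorem. □

### 4.3 Proofs of Propositions 1 and 2

*Proof of Proposition 1.* Let $s$ range over the powers of two in $[1,N]$, and let $J$ be their number. Let $\omega_s$ be the norm of a vector with $s$ ones and $N-s$ zeros. For $z=B\theta$, define
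$$Q(\theta)=\sum_s\frac1s\sum_{j=1}^N(\omega_s|z_j|-r)_+.$$
Since $(1-u)_++(1+u)_+=2+(|u|-1)_+$, each summand is, up to a constant, the weighted hinge loss of one observation carrying both labels.

Let $z_1^*\ge\dots\ge z_N^*$ be the ordered absolute coordinates. Averaging over permutations of the largest $s$ coordinates gives $(\omega_s/s)\sum_{j\le s}z_j^*\le|z|$. If $\theta\in K$, then $|z|\le r$. Fewer than $s$ coordinates then contribute at scale $s$, and they contribute at most $r$ in total. Thus $Q\le Jr$ on $K$.

For arbitrary $\theta$, scale $s$ contributes at least $\omega_sz_s^*-r$. Splitting the ordered coordinates into dyadic blocks gives $|z|\le\sum_s\omega_sz_s^*$. Hence $Q(\theta)\ge\|\theta\|-Jr$, and Lemma 3 applies with $Jr$ in place of $r$. □

*Proof of Proposition 2.* Put $J=1+\lceil\log_2(2N)\rceil$, $\lambda=\alpha/(rJ)$ and $\tau_l=2^l/(\lambda N)$. Define
$$\psi(u)=\sum_{l=0}^{J-1}\tau_l\log\cosh(u/\tau_l),\qquad R(\theta)=\lambda\sum_{j=1}^N\psi(\langle\theta,b_j\rangle).$$
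Up to a constant, $R$ is a sum of $NJ$ logistic tasks, each consisting of one observation with both labels.

We have $\max\{0,|u|-\tau_0\}\le\psi(u)\le J|u|$. Thus $R\ge0$ everywhere and $R\le\alpha$ on $K$, which proves the bias bound. Moreover, $R(\theta_S)\le\log2$, so every output lies in the convex set $\mathcal D=\{\|B\theta\|_1\le2/\lambda\}$.

For $|u|\le2/\lambda$, the smallest scale with $\tau_l\ge|u|$ gives $\psi''(u)\ge1/(5(|u|+\tau_0))$. For $\theta\in\mathcal D$, the Cauchy–Schwarz inequality yields
$$v^\top\nabla^2R(\theta)v\ge\frac\lambda5\cdot\frac{\|Bv\|_1^2}{\|B\theta\|_1+N\tau_0}\ge\frac{\lambda^2}{15}\|v\|^2.$$
Let $S,S'$ differ in one example, and put $v=\theta_S-\theta_{S'}$. The first-order conditions and the convexity of $L_S$ give
$$\frac{\lambda^2}{15}\|v\|^2\le\langle\nabla L_{S'}(\theta_{S'})-\nabla L_S(\theta_{S'}),v\rangle\le\frac2n\|v\|.$$
Since the loss is $1$-Lipschitz in $\|\cdot\|$, we obtain $\beta\le30/(n\lambda^2)$. □

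### 4.4 Proofs of Theorem 2 and Corollary 1

*Proof of Theorem 2.* Take $\epsilon=10^{-4}$, and let $Z$ be the seminorm with unit ball $\{\Phi\le1\}$. Lemma 1 gives $Z\le4\|\cdot\|$.

**Step 1: $Z$ controls the norm outside $n$ directions.** Put $\tau=32n^2$ and define the compact set
$$U=\{v:\langle v,x_0\rangle=0,\ Z(v)+\|v\|/(2\tau)\le1\}.$$
Let $D_f$ be the maximum of $|\det(\langle v_i,x_j\rangle)_{1\le i,j\le f}|$ over $v_i\in U$ and $\|x_j\|_*\le1$, with $D_0=1$. Choose $f\in\{0,\dots,n\}$ maximizing $D_f/\tau^f$, and choose vectors attaining $D_f>0$.

Suppose that $f=n$. By Cramer's rule, every entry of the inverse matrix has absolute value at most $D_{n-1}/D_n\le1/\tau$. Any values in $[-1,1]$ at $x_1,\dots,x_n$ can therefore be interpolated by some $v$ with $\langle v,x_0\rangle=0$ and $Z(v)\le n^2/\tau=1/32$. Convexity gives $\Phi(v)\le1/32$.

In the noise task with $F=n$, interpolate the label at each index $j\ge1$ that occurs exactly once, and interpolate zero at the other indices. The expected number of indices occurring once is $(n/2)(1-1/(2n))^{n-1}\ge n/4$. Hence
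$$EW\ge\frac38\cdot\frac14-\frac1{32}=\frac1{16}.$$
This contradicts Lemma 2, whose bound is less than $0.05$.

Thus $f<n$, and $\mathcal N=\bigcap_{j=0}^f\ker x_j$ has codimension at most $n$. For $v\in U\cap\mathcal N$ and $\|x\|_*\le1$, appending $v$ and $x$ to the determinant gives
$$D_f|\langle v,x\rangle|\le D_{f+1}\le\tau D_f.$$
By homogeneity, $\|v\|\le\tau Z(v)+\|v\|/2$ on $\mathcal N$. That is, $\|v\|\le64n^2Z(v)$ there.

Put $\Phi_0(\theta)=\min_{v\in\mathcal N}\|\theta-v\|$ and $\Psi=\sum_{t=0}^T\Phi_t$. If $\Psi(\theta)\le2$, then a nearest point $v\in\mathcal N$ has $\|\theta-v\|\le2$ and $Z(v)\le10$. Consequently,
$$\|\theta\|\le\tfrac14\ \Rightarrow\ \Psi(\theta)\le1,\qquad\|\theta\|>642n^2\ \Rightarrow\ \Psi(\theta)>2.\tag{8}$$

**Step 2: the level sets give a symmetric norm.** Put $M=T+1$ and $p=m+n$. For $0\le t\le T$ and $1\le i\le M$, let $\nu_{t,i}$ be the seminorm with unit ball $\{\Phi_t\le i/M\}$. Its kernel has codimension at most $p$. Apply Auerbach's lemma to each of these seminorms, and collect the $pM^2$ linear forms into a map $z=B\theta$.

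Let $\delta_j$ be independent Bernoulli variables with mean $1/M$, and define the symmetric norm
$$|z|=E\max_j\delta_j|z_j|.$$

Suppose that $\Psi(\theta)>2$. Then $\Phi_t(\theta)>i/M$ for at least $M$ pairs $(t,i)$. This is immediate if some $\Phi_t(\theta)>1$, and otherwise the number of pairs is at least $\sum_t(M\Phi_t(\theta)-1)>M$. At least $M$ coordinates of $z$ therefore exceed $1/p$ in absolute value, and
$$|z|\ge1/(2p).\tag{9}$$

Suppose instead that $\Psi(\theta)\le1$. Whenever $\nu=\nu_{t,i}(\theta)>0$, continuity gives $\Phi_t(\theta/\nu)=i/M$. If $\nu>1$, convexity then gives $\nu\le M\Phi_t(\theta)/i$. Summing over $t$ and $i$,
$$|z|\le1+\frac1M\sum_{j:|z_j|>1}|z_j|\le1+p\log(eM).\tag{10}$$
By (8)–(10) and homogeneity, a multiple of $B$ is a reconstruction with distortion at most $Cn^2p^2\log(eM)$.

**Step 3: tame tasks.** Use instead $|z|'=E|\sum_j\delta_j\sigma_jz_j|$. This is a finite sum of absolute values of linear forms. Jensen's inequality gives $|z|'\ge|z|$, so (9) remains valid.

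The seminorm $\Phi_0$ satisfies the inequality in Definition 4. If $0<\nu\le1$, that inequality gives $\nu^2\le\kappa M\Phi_t(\theta)/i$. Thus $\Psi(\theta)\le1$ implies
$$\frac1M\sum_j\min\{|z_j|,z_j^2\}\le\Lambda:=\kappa p\log(eM).$$
Bounding the large coordinates by the triangle inequality and the small ones by their variance gives $|z|'\le\Lambda+\sqrt\Lambda\le2\Lambda$. We obtain an $\ell_1$ reconstruction with the stated distortion, and Talagrand's theorem reduces its size. □

*Proof of Corollary 1.* Necessity of the reconstructions follows from Theorem 2. Sufficiency in (a) follows from Proposition 1 and the assumed decay of $\mathfrak R_n$. In (b), Talagrand's theorem and Proposition 2 show that the second condition implies the third. The third implies the first because $\mathcal E_n\le\alpha+\beta$. □

### 4.5 Proof of Theorem 3

*Proof of part (a).* Put $F=\lfloor\min\{n,\sqrt{kn/\rho},k^2\}\rfloor\ge1$. It suffices to show that $\mathcal E_n\le\epsilon$ with $0<\epsilon\le1/8$ implies $\epsilon\ge cF/n$.

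**Step 1: a Gaussian matrix is cheap.** Let $q=\lceil C\rho\rceil$, with $C$ large enough that Theorem 1 applies and $q\ge\max\{9,\rho\}$. Put
$$\Theta=\frac{GH^\top}{16kq},\qquad\varsigma=\frac1{96k\sqrt q}.$$
Since $\|GH^\top\|\le(\|G\|_F^2+\|H\|_F^2)/2$, the chi-square bound gives $\Pr\{\Theta\notin K/4\}\le e^{-1.6kq}$. As $T\le e^{kq}$, this probability is at most $1/(128T)$.

Apply Theorem 1 to the rescaled sublevel sets of each $\Phi_t$, and integrate over the levels from $0$ to $A=128\epsilon$. By Lemma 1,
$$\sum_tE\min\{\Phi_t(\varsigma\Gamma),A\}\le8\sum_tE\min\{\Phi_t(\Theta),A\}\le8\Big(\epsilon+\frac A{128}\Big)=\frac A8.$$
Markov's inequality yields
$$\Pr\{\Phi(\varsigma\Gamma)>128\epsilon\}\le1/8.\tag{11}$$

**Step 2: a Gaussian matrix fits noise.** Draw independent standard Gaussian matrices $\Gamma_1,\dots,\Gamma_F$, and put $x_j=\Gamma_j/(10\sqrt k)$. Independently draw the indices and labels of the noise task. Let $\Sigma=\sum_{j\ge1}s_j^2$. Direct expansion gives
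$$E\Sigma=\frac n2,\qquad E\Sigma^2=\frac{n^2+n}4+\frac{n(n-1)}{2F}\le n^2,\qquad E\sum_{j\ge1}n_js_j^2\le\frac{n^2}F.$$
By the Paley–Zygmund and Markov inequalities, with probability at least $1/16-1/32=1/32$,
$$\Sigma\ge n/4,\qquad\sum_{j\ge1}n_js_j^2\le32n^2/F.\tag{12}$$

Condition on indices and labels satisfying (12). Then $\Gamma=\Sigma^{-1/2}\sum_{j\ge1}s_j\Gamma_j$ is standard Gaussian. Put $v=\varsigma\Gamma$. Decomposing $\Gamma_j$ into $s_j\Sigma^{-1/2}\Gamma$ and an independent remainder gives
$$E\langle\Gamma,\Gamma_j\rangle^2\le3k^4s_j^2/\Sigma+k^2.$$
Also $E\langle\Gamma,x_0\rangle^2=\|x_0\|_F^2\le k$. By (12) and $F\le k^2$,
$$E\,\frac1n\sum_{j=0}^Fn_j\langle v,x_j\rangle^2\le\frac{5\varsigma^2k^3}F.$$
Each of the following events fails with conditional probability at most $1/8$:

1. All $x_j$ have operator norm at most one, by the singular value bound.
2. $\|\Gamma\|_F^2\ge k^2/200$, by the chi-square bound.
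3. $n^{-1}\sum_{j=0}^Fn_j\langle v,x_j\rangle^2\le40\varsigma^2k^3/F$, by Markov's inequality.
4. $\Phi(v)\le128\epsilon$, by (11).

Neither these events, nor (12), nor $v$ depends on the labels at index $0$. By symmetry of those labels, all these events hold together with $s_0\langle v,x_0\rangle\ge0$ with probability at least $1/128$. In that case,
$$\frac1{2n}\sum_{j=0}^Fs_j\langle v,x_j\rangle\ge\frac{\varsigma\sqrt\Sigma\,\|\Gamma\|_F^2}{20n\sqrt k}\ge\frac\gamma{8000},\qquad\gamma:=\frac{\varsigma k^{3/2}}{\sqrt n}=\frac1{96}\sqrt{\frac k{qn}}.$$
Testing $av$ in the definition of $W$, for $a\in[0,1]$, gives
$$W\ge\frac{a\gamma}{8000}-\frac{5a^2\gamma^2n}F-128\epsilon.$$
Since $F/n\le C\gamma$, we may take $a=c'F/(n\gamma)$ with a sufficiently small universal $c'>0$. Then $W\ge c''F/n-128\epsilon$ for a universal $c''>0$.

Apply Lemma 2 to every realization of the features that satisfies event 1, and average. Since $W\ge0$,
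$$\frac1{128}\Big(\frac{c''F}n-128\epsilon\Big)\le3\sqrt{\frac{2F\epsilon}n}+8\epsilon.$$
This forces $\epsilon\ge cF/n$. □

*Proof of part (b).* Let $s=\lfloor\sqrt m\rfloor$, and let $U,V\in\mathbb R^{k\times s}$ have orthonormal columns $u_a,v_b$. Consider the task with observations $u_av_b^\top$, losses $|\cdot|$, and penalty $\Omega(w)=\|w\|$. Its contribution is
$$\inf_w\Big\{\sum_{a,b}|\langle w+\theta,u_av_b^\top\rangle|+\|w\|\Big\}=\|U^\top\theta V\|.$$
The lower bound holds because the entrywise $\ell_1$ norm dominates the trace norm and $\|w\|\ge\|U^\top wV\|$. Equality holds at $w=-UU^\top\theta VV^\top$.

For independent uniformly distributed $U,V$, put $\zeta(\theta)=E\|U^\top\theta V\|$. This is a seminorm invariant under left and right orthogonal transformations. It is at most $s/k$ on rank-one matrices of norm one, so $\zeta(\theta)\le(s/k)\|\theta\|$. Averaging over permutations of the singular values gives $\zeta(\theta)\ge\|\theta\|\zeta(I)/k$.

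The matrix $X=U^\top V$ has the law of an $s\times s$ corner of a uniform orthogonal matrix $O$. Hence $E\|X\|_F^2=s^2/k$. In the expansion
$$E\operatorname{tr}\big((XX^\top)^2\big)=\sum_{a,a',b,b'\le s}E\,O_{ab}O_{a'b}O_{a'b'}O_{ab'},$$
the terms with $a\ne a'$ and $b\ne b'$ are nonpositive. To see this, square the identity $\sum_{b\le k}O_{ab}O_{a'b}=0$ and take expectations. There are at most $2s^3$ other terms, each at most $EO_{11}^4\le3/k^2$. Hölder's inequality now gives
$$\zeta(I)\ge\frac{(s^2/k)^{3/2}}{(6s^3/k^2)^{1/2}}=\frac{s^{3/2}}{\sqrt{6k}}.$$
Consequently,
$$6^{-1/2}(s/k)^{3/2}\|\theta\|\le\zeta(\theta)\le(s/k)\|\theta\|.$$

Let $\zeta_T$ be the average of $\|U_t^\top\theta V_t\|$ over $T$ independent pairs. Both $\zeta_T$ and $\zeta$ are $1$-Lipschitz, and the summands lie in $[0,1]$ on the unit sphere. For $\delta=k^{-3/2}/20$, this sphere has a $\delta$-net of size at most $(3/\delta)^{k^2}$.

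Hoeffding's inequality and a union bound give a choice of $T=\mathcal O(k^5\log 2k)$ pairs with $|\zeta_T-\zeta|\le3\delta\le\zeta/2$ on the whole sphere. Then $Q=2\sqrt6\,(k/s)^{3/2}\zeta_T$ satisfies
$$\|\theta\|\le Q(\theta)\le3\sqrt{6k/s}\,\|\theta\|.$$
Weight the tasks so that $R=2\eta_nQ$ and apply Lemma 3. □

## 5 Conclusions

Reconstruction of feature vectors was introduced as a sufficient condition for stability in MTL. Once the coefficients may be measured in any symmetric norm, it becomes necessary and sufficient for small tasks to supply a norm prior. For logistic tasks, the relevant geometry is $\ell_1$. The trace norm lies far outside both classes: tasks of size $m$ achieve the rate $\sqrt{k/(n\sqrt m)}$, up to logarithms, and no better. These limits concern regularization by fixed tasks, and do not apply to tasks whose labels reveal the unknown target.

We have not optimized the polynomial in Theorem 2. For an arbitrary norm with optimal $\ell_1$ distortion $r$, it remains open whether logistic tasks need about $r^2$ examples of the focused task, as in Proposition 2.
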